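# A short proof for $l_1$ inverse linear programming problems with a given 0–1 solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Liu (J. Comput. Appl. Math. 106 (1999) 345–359) proved that, for a linear program with bounds $0\le x\le\mathbf 1$ and a given 0–1 feasible solution, the inverse problem under $l_1$ norm can be solved from any optimal dual solution. We prove this theorem by renaming variables: the inverse problem and the dual problem have the same constraints, and their objectives add up to a constant. The argument gives all optimal solutions of the inverse problem. The same identity proves their companion theorem for programs without upper bounds, where the given solution is 0–1 and some optimal solution lies in the unit cube.

*MSC:* 90C05; 90C27

*Keywords:* Inverse problem; Linear programming; Duality gap; Complementary slackness

## 1. Introduction

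A linear program starts from a cost vector and asks for a best feasible solution. Its inverse problem starts from a feasible solution $x^0$ and asks for the smallest change of costs that makes $x^0$ best. One may wish, for example, to reprice the arcs of a network so that a chosen route or assignment becomes the cheapest. In such applications $x^0$ is a 0–1 vector. See [3,6] for surveys.

Zhang and Liu [8] obtained two theorems for 0–1 vectors $x^0$ under $l_1$ norm. Their Theorem 3.1 treats standard-form programs with an optimal solution in the unit cube. Their Theorem 4.1, which they call the core result and which is our main subject, treats programs with unit upper bounds. To prove it they form the dual of the inverse problem and check the proposed solution on the index classes determined by $x^0$ and an optimal solution $x^*$. They then show, by a long rearrangement of sums, that $x^*-x^0$ certifies its optimality.

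Two other arguments are close to ours. Ahuja and Orlin [1] also dualize the inverse problem. After a translation by $x^0$, they recognize this dual, in the 0–1 case with unit weights, as the original program, and they recover the new costs from reduced costs. Our observation is the counterpart of theirs on the other side of the duality, and the underlying relation should be credited to [1,8]. For shortest paths with conservative weights and for bipartite perfect matchings, Hajdu [5] has a direct proof, presented in [2, Lemma 4, Theorems 7 and 11]; see also [4, Remark 2.1]. It bounds every admissible change from below by the optimality gap of $x^0$, builds a change from optimal potentials, checks that it is admissible, and shows that it attains the bound.

Our proof of Theorem 4.1 does not dualize the inverse problem, and it needs no separate lower bound or feasibility check. Once one group of variables is renamed, the inverse problem is seen to be the dual of the given program. This step uses no theorem at all. The duality theorem enters only afterwards, to identify the components that are printed as zero in [8].

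Section 2 fixes the notation and records the one identity we need. Sections 3 and 4 prove the two theorems, numbered as in [8], and can be read independently. Section 5 corrects the separate $l_\infty$ result of [8], and Section 6 gives a network example.

## 2. The LP problems and their duals

Let $A\in R^{m\times n}$ have columns $p_1,\dots,p_n$, and let $b\in R^m$ and $c\in R^n$. The vectors $\pi\in R^m$ and $w\in R^n$ are rows, and $\mathbf 1$ is the column of ones. We consider the dual pairs

$$
\begin{array}{lll}
\text{(LP)} & \text{Min } c^{\mathrm T}x & \text{s.t. } Ax=b,\ x\ge0,\\
\text{(DLP)} & \text{Max } \pi b & \text{s.t. } \pi A\le c^{\mathrm T},\\[4pt]
\text{(UBLP)} & \text{Min } c^{\mathrm T}x & \text{s.t. } Ax=b,\ 0\le x\le\mathbf 1,\\
\text{(DUBLP)} & \text{Max } \pi b-w\mathbf 1 & \text{s.t. } \pi A-w\le c^{\mathrm T},\ w\ge0.
\end{array}
$$

The only result we quote is the duality theorem [7, Chapter 7]: if a linear program has an optimal solution, then so does its dual, and the two optimal values are equal.

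For any $(\pi,w)$ put

$$s_j=c_j-\pi p_j+w_j,$$

so that the constraints of (DUBLP) are $w\ge0$ and $s\ge0$. If $Ax=b$, substituting for $s_j$ gives the usual expression for the duality gap:

$$\sum_{j=1}^n w_j(1-x_j)+\sum_{j=1}^n s_jx_j=c^{\mathrm T}x-(\pi b-w\mathbf 1).\tag{2.1}$$

For a 0–1 feasible solution $x^0$, let $\underline J=\{j\mid x^0_j=0\}$ and $\bar J=\{j\mid x^0_j=1\}$. (The latter set is called $J$ in Section 3 of [8].) At $x=x^0$, Eq. (2.1) reads

$$\sum_{j\in\underline J}w_j+\sum_{j\in\bar J}s_j=c^{\mathrm T}x^0-(\pi b-w\mathbf 1).\tag{2.2}$$

The inverse problem is to minimize $\|\bar c-c\|_1$ over the cost vectors $\bar c$ for which $x^0$ is optimal. We write $\theta_j$ for the increase of $c_j$ and $\alpha_j$ for its decrease.

## 3. The inverse of (LP) under $l_1$ norm

By duality, $x^0$ is optimal in (LP) for the costs $\bar c$ exactly when some $\pi$ satisfies $\pi p_j\le\bar c_j$ for all $j$, with equality on $\bar J$. This leads to the formulation used in [8]:

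$$
\begin{array}{lll}
\text{(ILP1)} & \text{Min} & \sum_{j=1}^n\theta_j+\sum_{j\in\bar J}\alpha_j\\
& \text{s.t.} & -\pi p_j+\theta_j\ge-c_j,\quad \theta_j\ge0,\quad j=1,\dots,n,\\
& & \pi p_j+\alpha_j\ge c_j,\quad \alpha_j\ge0,\quad j\in\bar J.
\end{array}
$$

**Theorem 3.1** (Zhang and Liu). *Assume that (LP) has a 0–1 feasible solution $x^0$ and an optimal solution $x^*$ with $0\le x^*\le\mathbf 1$. For any optimal solution $\pi^*$ of (DLP), put $\theta^*=0$ and $\alpha_j^*=\max\{0,c_j-\pi^*p_j\}$ for $j\in\bar J$. Then $\{\pi^*,\theta^*,\alpha^*\}$ is optimal for (ILP1).*

**Proof.** Since $\pi^*A\le c^{\mathrm T}$, the triple is feasible and $\alpha_j^*=c_j-\pi^*p_j$. Its value is $c^{\mathrm T}x^0-\pi^*b=c^{\mathrm T}x^0-c^{\mathrm T}x^*$.

For any feasible $\{\pi,\theta,\alpha\}$, take $w=\theta^{\mathrm T}$. The constraints give $w\ge0$, $s\ge0$, and $\theta_j+\alpha_j\ge s_j$ on $\bar J$. By (2.2) the objective is at least $c^{\mathrm T}x^0-(\pi b-w\mathbf 1)$. By (2.1) at $x^*$, whose left side is nonnegative, this is at least $c^{\mathrm T}x^0-c^{\mathrm T}x^*$. $\square$

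## 4. The inverse of (UBLP) under $l_1$ norm

In (UBLP), $x^0$ is optimal for $\bar c$ exactly when some $\pi$ satisfies $\pi p_j\le\bar c_j$ on $\underline J$ and $\pi p_j\ge\bar c_j$ on $\bar J$. A least change therefore never lowers a cost on $\underline J$ or raises one on $\bar J$. With surplus variables $w_j$ for $j\in\bar J$, we arrive at the formulation used in [8]:

$$
\begin{array}{lll}
(\text{IUBLP1}') & \text{Min} & \sum_{j\in\underline J}\theta_j+\sum_{j\in\bar J}\alpha_j\\
& \text{s.t.} & -\pi p_j+\theta_j\ge-c_j,\quad \theta_j\ge0,\quad j\in\underline J,\\
& & -\pi p_j-\alpha_j+w_j=-c_j,\quad \alpha_j,w_j\ge0,\quad j\in\bar J.
\end{array}
$$

Part (b) of the next theorem is Theorem 4.1 of [8]. Part (a) adds that there are no other optimal solutions.

**Theorem 4.1.** *Let $x^0$ be a 0–1 feasible solution of (UBLP).*

*(a) The optimal solutions of (IUBLP1′) are exactly the vectors*

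$$\pi=\pi^*,\qquad \theta_j=w_j^*\ \ (j\in\underline J),\qquad \alpha_j=s_j^*,\ \ w_j=w_j^*\ \ (j\in\bar J),\tag{4.1}$$

*where $(\pi^*,w^*)$ is optimal for (DUBLP) and $s_j^*=c_j-\pi^*p_j+w_j^*$.*

*(b) Take any optimal solutions $x^*$ of (UBLP) and $(\pi^*,w^*)$ of (DUBLP). Let $\underline I$, $I$ and $\bar I$ be the sets of indices with $x_j^*=0$, $0<x_j^*<1$ and $x_j^*=1$, respectively. Then an optimal solution of (IUBLP1′) is given by $\pi=\pi^*$ and*

$$
\begin{aligned}
\theta_j&=\begin{cases}w_j^*,& j\in\underline J\cap\bar I,\\ 0,& j\in\underline J\cap(\underline I\cup I),\end{cases}\\
\alpha_j&=\begin{cases}c_j-\pi^*p_j,& j\in\bar J\cap\underline I,\\ 0,& j\in\bar J\cap(I\cup\bar I),\end{cases}\\
w_j&=\begin{cases}w_j^*,& j\in\bar J\cap\bar I,\\ 0,& j\in\bar J\cap(\underline I\cup I).\end{cases}
\end{aligned}
\tag{4.2}
$$

**Proof.** (a) For $j\in\underline J$, rename $\theta_j$ as $w_j$. The equations of (IUBLP1′) say that $\alpha_j=s_j$ on $\bar J$. Its inequalities then say that $w\ge0$ and $s\ge0$, and these are the constraints of (DUBLP). By (2.2), its objective is the constant $c^{\mathrm T}x^0$ minus the objective of (DUBLP). So the two problems have the same optimal solutions.

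(b) At $x^*$ and $(\pi^*,w^*)$, the right side of (2.1) is zero by the duality theorem, so each nonnegative term on the left vanishes. Thus $w_j^*=0$ outside $\bar I$ and $s_j^*=0$ outside $\underline I$. Inserting these zeros in (4.1) gives (4.2). $\square$

## 5. A remark on the $l_\infty$ norm

The remaining theorem of [8], Theorem 5.1, is independent of the two above and needs a correction. Consider bounds $0\le x\le u$, where we take $u>0$, and any feasible $x^0$. Let $(\pi^*,v^*)$ solve

$$
\begin{array}{ll}
\text{Min} & v\\
\text{s.t.} & \pi p_j-c_j\le v\quad\text{if } x_j^0<u_j,\\
& c_j-\pi p_j\le v\quad\text{if } x_j^0>0,\\
& v\ge0.
\end{array}
\tag{5.1}
$$

The rule in [8] raises $c_j$ by $v^*$ if $x_j^0<u_j$ and $\pi^*p_j>c_j$. It lowers $c_j$ by $v^*$ if $x_j^0>0$ and $\pi^*p_j<c_j$.

This can overshoot when $0<x_j^0<u_j$. Take $A=(1,1,1)$, $b=3/2$, $u=\mathbf 1$, $x^0=\frac12\mathbf 1$ and $c=(0,1,4)^{\mathrm T}$. Then $\pi^*=v^*=2$, and the rule gives $\bar c=(2,3,2)^{\mathrm T}$. Under these costs $x^0$ has value $7/2$, while the feasible point $(1,0,\frac12)^{\mathrm T}$ has value $3$.

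The rule becomes correct if each cost that it changes is set to $\pi^*p_j$ instead. Indeed, $x^0$ is optimal for a cost vector $d$ exactly when some $\pi$ satisfies $\pi p_j\le d_j$ whenever $x_j^0<u_j$, and $\pi p_j\ge d_j$ whenever $x_j^0>0$. In that case $(\pi,\|d-c\|_\infty)$ is feasible for (5.1), so $\|d-c\|_\infty\ge v^*$. The corrected vector meets these conditions with $\pi=\pi^*$, and by (5.1) it lies within $v^*$ of $c$.

## 6. An application to inverse network optimization

At an optimum of (DUBLP), each $w_j^*$ takes its least feasible value $\max\{0,\pi^*p_j-c_j\}$. Hence (4.1) changes $c_j$ to $\max\{c_j,\pi^*p_j\}$ on $\underline J$ and to $\min\{c_j,\pi^*p_j\}$ on $\bar J$.

For example, let (UBLP) be a minimum cost flow problem with unit capacities, in which the column of arc $(i,j)$ has $-1$ in row $i$ and $+1$ in row $j$. Let $x^0$ be a feasible 0–1 flow. By Theorem 4.1(a), the cost vectors nearest to $c$ in $l_1$ norm that make $x^0$ optimal are exactly

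$$
\bar c_{ij}=\begin{cases}\max\{c_{ij},\,\pi_j^*-\pi_i^*\},& x^0_{ij}=0,\\ \min\{c_{ij},\,\pi_j^*-\pi_i^*\},& x^0_{ij}=1,\end{cases}
$$

where $\pi^*$ ranges over the optimal node potentials of the original problem. By (2.2) and the duality theorem, their distance from $c$ is the amount by which the cost of $x^0$ exceeds the minimum cost.
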